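# Parallel Gaussian Networks with a Common Helper and Strong Independent States: The Sum-Rate Face, and No Finite Exp–Log Capacity Formula for Four or More Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $K$ parallel Gaussian links is studied, in which each receiver is corrupted by an independent state. A common helper of power $P_0$ knows all states noncausally but none of the $K$ messages. The state powers tend to infinity, so the sum rate is at most $\frac12\log(1+P_0)$. For every $K$ and all powers, the achievable rate tuples that meet this bound are characterized by log-determinant inequalities in matrices of unrestricted size. For equal transmitter powers and a helper with no message of its own, this gives an explicit necessary and sufficient power threshold for reaching the bound. The threshold is governed by the set of $\alpha$ for which $\alpha I$ is a sum of $K$ orthogonal projections. As a consequence, for $K\ge5$ there are powers at which the sum capacity is known exactly and no finite-letter extension of the Marton–Gel'fand–Pinsker inner bound attains it. For $K\ge4$, the sum capacity as a function of the powers has no finite formula built from arithmetic, exponentials, logarithms and optimization over finitely many real variables. The value of the sum capacity below the threshold is not determined.

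## 1 Introduction

Gaussian interference costs nothing if the transmitter knows it in advance [2], [3]. Much less is understood when it is known only to a helper that does not know the message. The single-link problem was studied in [4]–[7]. Duan, Liang, Khisti and Shamai [1] introduced the network in which one helper serves $K$ links and may also send its own message. They asked for its capacity region in the high state power regime.

For independent states (models I and III of [1]), the key outer bound in [1] limits the total rate to $\frac12\log(1+P_0)$. Time division attains this bound when $P_1+\dots+P_K\ge1+P_0$, and layered coding attains further points on it. Marton coding was added in [8] for $K=2$. These results give sufficient conditions. They leave open which rate tuples meet the bound, and how much transmitter power is needed to meet it.

This paper answers both questions, and the answer shows that the full capacity region cannot have a formula of the usual kind. There are three main results, all in the high state power regime.

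First, for every $K$ and all powers, we determine the face of the capacity region on which the sum-rate bound is tight (Theorem 1). The helper divides its power into matrices that act on several channel uses at once. These matrices need not commute.

Second, for equal transmitter powers $P$ and a dedicated helper, we solve the resulting matrix problem (Theorem 2). With $r=\log(1+P_0)$, the sum capacity equals $r/2$ if and only if
$$KP\ \ge\ \frac{1+P_0}{P_0}\,\Gamma_K(r).$$
Here $\Gamma_K$ is the lower convex envelope of $\min_{\alpha\in\Sigma_K}\alpha^2(e^{r/\alpha}-1)$, and $\Sigma_K$ is the set of $\alpha>0$ for which $\alpha I$ is a sum of $K$ orthogonal projections. This set is known explicitly [9]. The condition in [1] corresponds to $\alpha=1$. For $K=10$ and $P_0=1000$, that condition asks for total power $1001$, whereas the exact requirement is about $73.8$.

Third, the sum capacity inherits the arithmetic of $\Sigma_K$ (Theorem 3). With three users, the single-letter inner bound is strictly suboptimal at some powers, whatever auxiliary distributions are used. With four users the same holds for each fixed number of letters, and the sum capacity has no finite exp–log formula. With five users, a single choice of powers defeats every finite number of letters.

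The main difficulty is the converse, which must hold for arbitrary codes at arbitrarily low transmitter power. We show that any code approaching the sum-rate bound leaves each receiver with a noise that is nearly Gaussian given suitable side information. The precision matrices of these noises sum nearly to the identity, and all errors are uniform in the block length.

Several ingredients have precedents. Tight frames are optimal signature sets in CDMA [10]. Dykema, Paulsen and Prakash [11] used irrational points of $\Sigma_5$ to force infinite dimension in quantum correlations (see also [12]), and we borrow that idea. The side information in our converse is related to Gaussian-mixture stability of the log-Sobolev inequality [16] and to the information-theoretic form of stochastic localization [17].

Multi-letter gains are known for the Han–Kobayashi bound [13]. The closest impossibility result is due to Wydaeghe [14], who encodes systems of projections in the gains of large Gaussian networks and obtains uncomputable capacities. The network here has unit gains, two parameters and as few as four links. O-minimality, which we use for Theorem 3, has also been applied to the capacity of one-bit MIMO channels [15].

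We do not treat rate tuples off the sum-rate face, or model II of [1], which has a state-free link.

Section 2 gives the model. Section 3 treats general $K$ and general powers. Section 4 specializes to equal powers, and Section 5 to $K=1$. Section 6 concludes, and the longer proofs are in the appendices.

## 2 Channel Model

The outputs in one channel use are
$$Y_0=X_0+N_0,\qquad Y_k=X_0+X_k+S_k+N_k,\quad k=1,\dots,K. \tag{1}$$
The noises $N_k\sim\mathcal N(0,1)$ and states $S_k\sim\mathcal N(0,Q_k)$ are mutually independent and i.i.d. over time. The messages $W_0,\dots,W_K$ are independent and uniform. Transmitter $k\ge1$ maps $W_k$ to a codeword. The helper maps $W_0$ and all state sequences to a codeword. Receiver $k$ decodes $W_k$. Input $X_k$ has average power at most $P_k>0$. Rates are in nats, and we put
$$\bar P=1+P_0,\qquad r=\log\bar P,\qquad S=(S_1,\dots,S_K),\qquad S_0=0.$$

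Let $\mathcal C(Q)$ be the capacity region under vanishing average error probability. The *high state power region* $\mathcal C$ is the set of limits of sequences $R^{(i)}\in\mathcal C(Q^{(i)})$ with $\min_kQ_k^{(i)}\to\infty$. It is closed, and by [1] its elements satisfy $\sum_{k=0}^KR_k\le r/2$. We study its intersection with
$$\mathcal F=\Big\{R\ge0:\ \sum_{k=0}^KR_k=r/2\Big\}.$$

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $A=A_+-A_-$ splits a symmetric matrix into its positive and negative parts. The total correlation $\mathrm{TC}(\,\cdot\,|T)$ is the divergence of a joint law from the product of its marginals, conditionally on $T$. We write $D(\xi\|\gamma\,|V)=\mathbb E\,D(P_{\xi|V}\|\gamma)$, where $\gamma$ may depend on $V$. The symbol $\mathcal A$ denotes a nonempty subset of $\{0,\dots,K\}$, and $S_{\mathcal A}$ omits $S_0$.

## 3 Model III: General $K$

### 3.1 Inner Bound

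We first write down the bound that combines Marton coding with single-bin dirty paper coding, as in [1], [8], applied to $d$ channel uses at a time.

Let $T$ be a time-sharing variable independent of $S$, and let $U_0,\dots,U_K$ be arbitrary auxiliaries. Let $X_0\in\mathbb R^d$ be a function of $(T,U_0,\dots,U_K,S)$; any further randomness can be put into $T$. Given $T$, let $X_1,\dots,X_K$ be independent of each other and of $(U_0,\dots,U_K,S)$. Assume $\mathbb E|X_k|^2\le dP_k$ for all $k$, and define
$$I_0=I(U_0;Y_0|T),\qquad I_k=I(U_k,X_k;Y_k|T),\qquad \Lambda(\mathcal A)=\mathrm{TC}(U_{\mathcal A}|T)+I(U_{\mathcal A};S|T).$$
The region $\mathcal R_d(Q)$ consists of all $R\ge0$ that satisfy, for some such distribution,
$$dR_k\le I(X_k;Y_k|U_k,T),\qquad k\ge1, \tag{2a}$$
$$d\sum_{k\in\mathcal A}R_k\le\sum_{k\in\mathcal A}I_k-\Lambda(\mathcal A)\qquad\text{for all }\mathcal A. \tag{2b}$$
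We define $\mathcal R_d$ from $\mathcal R_d(Q)$ as $\mathcal C$ was defined from $\mathcal C(Q)$, and call it the *$d$-letter Marton–Gel'fand–Pinsker bound*.

Next, consider real positive semidefinite $d\times d$ matrices $M_0,\dots,M_K,\Phi_1,\dots,\Phi_K$. To allow time sharing, they may be random with finitely many values. Require
$$\sum_{k=0}^KM_k\preceq P_0I,\qquad \mathbb E\operatorname{tr}\Phi_k\le dP_k .$$
The region $\mathcal G_d$ consists of all $R\ge0$ that satisfy, for some such matrices,
$$R_k\le\frac1{2d}\,\mathbb E\log\det\big(I+\Phi_kM_k/\bar P\big),\qquad k\ge1, \tag{3a}$$
$$\sum_{k\in\mathcal A}R_k\le\frac1{2d}\,\mathbb E\log\det\Big(I+\sum_{k\in\mathcal A}M_k\Big)\qquad\text{for all }\mathcal A. \tag{3b}$$

**Proposition 1.** *For all $d$ and $Q$, the region $\mathcal G_d$ is contained in $\mathcal C(Q)$ and in the closure of $\mathcal R_d(Q)$.*

*Proof.* See Appendix A. ∎

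Here $\Phi_k$ is the input covariance of transmitter $k$, and $\bar PM_k^{-1}$ is the covariance of the noise left at receiver $k$ after the helper's assistance.

### 3.2 Outer Bound

Fix a sequence $R^{(i)}\in\mathcal R_{n_i}(Q^{(i)})$ with $\min_kQ_k^{(i)}\to\infty$, together with distributions for which (2) holds. We write $n=n_i$ and usually drop the index $i$. A quantity is $o(n)$ if its ratio to $n_i$ tends to zero as $i\to\infty$. The sequence $n_i$ is arbitrary, so one argument covers both long codes and a fixed number of letters.

Each term of (2) involves at most one output. We may therefore give all receivers the same noise $N\sim\mathcal N(0,I_n)$. Put
$$Z_k=X_0+S_k+N,\qquad B_k=(Z_k,U_k),\qquad k=0,\dots,K.$$

**Lemma 1.** *For every $\mathcal A$,*
$$n\sum_{k\in\mathcal A}R^{(i)}_k\le\frac n2\log(2\pi e\bar P)-h(Z_0|S_{\mathcal A},U_{\mathcal A},T)+o(n). \tag{4}$$
*In particular $\limsup\sum_kR_k^{(i)}\le r/2$. If $R^{(i)}\to R\in\mathcal F$, then*
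$$\delta:=\tfrac1n\mathrm{TC}(B_0,\dots,B_K|T)\to0,\qquad D\big(Z_0\|\mathcal N(0,\bar PI)\,|T\big)=o(n). \tag{5}$$

*Proof.* See Appendix B. ∎

Thus the $Z_k$ are nearly independent, although they contain the same noise. To see what this suggests, suppose they were exactly independent with densities $p_k$, and that $X_0$ were a function of $S$. Conditioning on $S$ would give $\sum_k\nabla^2\log p_k(Z_k)=-I$. Independent terms with a constant sum are constant, so each $p_k$ would be Gaussian.

For a code, the total correlation is only $o(n)$, and $Z_k$ may be a mixture of exponentially many components. The next lemma is the form of the argument that survives.

**Lemma 2.** *Suppose $R^{(i)}\to R\in\mathcal F$. Then there are variables $V_0,\dots,V_K$, where $V_k$ contains $U_k$ and is a function of $(B_k,T)$ and of private independent randomness. There are also vectors $m_k$ and matrices $J_k\succ0$, both functions of $(V_k,T)$, such that*

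1. $D\big(Z_k\|\mathcal N(m_k,J_k^{-1})\,|V_k,T\big)=o(n)$;
2. $\mathbb E\,|J_0+\dots+J_K-I|^2=o(n)$;
3. $I(J_k;Z_k|T)=o(n)$.

*Proof.* See Appendix C. ∎

**Proposition 2.** *If $R^{(i)}\to R\in\mathcal F$, then there are $\tilde R^{(i)}\in\mathcal G_{n_i}$ with $\tilde R^{(i)}\to R$.*

*Proof.* See Appendix D. ∎

### 3.3 Boundary of the Capacity Region

**Theorem 1.** *For every $K\ge1$ and all positive $P_0,\dots,P_K$, in the high state power regime,*
$$\mathcal C\cap\mathcal F=\mathrm{cl}\Big(\bigcup_{d\ge1}\mathcal G_d\Big)\cap\mathcal F,\qquad\quad \mathcal R_d\cap\mathcal F=\mathrm{cl}(\mathcal G_d)\cap\mathcal F\quad\text{for each }d.$$
*Every tuple in $\mathcal C\cap\mathcal F$ also belongs to $\mathcal C(Q)$ for every finite $Q$.*

*Proof.* Proposition 1 gives the inclusions $\supseteq$. Proposition 2 with $n_i=d$ gives the reverse inclusion for $\mathcal R_d$.

For a code of length $n$, take $U_0=W_0$ and let $T,U_1,\dots,U_K$ be constant. Then $\Lambda\equiv0$, and Fano's inequality gives (2) up to a vanishing loss in each rate. So every point of $\mathcal C(Q)$ is a limit of points of $\bigcup_n\mathcal R_n(Q)$, and Proposition 2 gives the reverse inclusion for $\mathcal C$. The last claim then follows from Proposition 1. ∎

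The second identity says that on this face, non-Gaussian auxiliaries add nothing for any fixed number of letters.

## 4 Model III: Equal Powers and a Dedicated Helper

Let $P_1=\dots=P_K=P$. Denote by $C_K(P_0,P)$ and $C_{K,d}(P_0,P)$ the maxima of $R_1+\dots+R_K$ over $\mathcal C$ and $\mathcal R_d$, respectively. Both are at most $r/2$. Put
$$x=KP\,P_0/\bar P .$$

### 4.1 Sum Capacity

Let $\Sigma_K$ be the set of $\alpha>0$ for which $\alpha I$ is a sum of $K$ orthogonal projections on a nonzero Hilbert space. We use the following results of Kruglyak, Rabanovich and Samoilenko [9].

- $\Sigma_1=\{1\}$, $\Sigma_2=\{1,2\}$ and $\Sigma_3=\{1,\frac32,2,3\}$.
- For $K\ge4$, put $\alpha_\pm=\frac12(K\pm\sqrt{K^2-4K})$. The orbits of $0$ and $1$ under $\alpha\mapsto1+1/(K-1-\alpha)$ are rational and increase strictly to $\alpha_-$. The set $\Sigma_K\cup\{0\}$ consists of these orbits, their images under $\alpha\mapsto K-\alpha$, and the interval $[\alpha_-,\alpha_+]$.
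- Every rational $\alpha\in\Sigma_K$ is realized in finite dimension ([9, Theorem 6], restated in [12, Theorem 2.2]).

For example, $\Sigma_4\cup\{0\}=\{2\}\cup\{2\pm2/m:m\ge1\}$. A complex realization gives a real one of twice the dimension.

Let $\Sigma_{K,d}\subseteq\Sigma_K$ consist of the values realized by real matrices of size at most $d$. Taking traces shows that it is a finite set of rationals. Define
$$\gamma_K(\rho)=\min_{\alpha\in\Sigma_K}\alpha^2\big(e^{\rho/\alpha}-1\big),\qquad\rho\ge0,$$
and let $\Gamma_K$ be its lower convex envelope. Define $\gamma_{K,d}$ and $\Gamma_{K,d}$ in the same way from $\Sigma_{K,d}$.

Both sets are compact subsets of $[1,K]$. Hence each $\gamma$ is continuous, increasing and superlinear. Each $\Gamma$ is then continuous, and each point of its graph is a convex combination of two points of the graph of $\gamma$.

The following lemma shows that the best way to divide the helper's power is into multiples of projections.

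**Lemma 3.** *Let $s>0$, and let $E_k,\Psi_k\succeq0$ be real $d\times d$ matrices with $E_1+\dots+E_K=I$. Then*
$$\frac1d\sum_{k=1}^K\big[s\log\det(I+\Psi_kE_k)-\operatorname{tr}\Psi_k\big]\le\max_{\rho\ge0}\big[s\rho-\gamma_{K,d}(\rho)\big].$$

*Proof.* See Appendix E. ∎

**Theorem 2.** *For every $K\ge1$ and all $P_0,P>0$, in the high state power regime,*
$$C_K(P_0,P)=\tfrac12\log(1+P_0)\quad\Longleftrightarrow\quad x\ge\Gamma_K(r).$$
*Moreover, $C_{K,d}(P_0,P)=r/2$ implies $x\ge\Gamma_{K,d}(r)$.*

*Proof.* Let $R\in\mathcal G_d$. Enlarging $M_1$ preserves (3a), so assume $M_1+\dots+M_K=P_0I$. Apply Lemma 3 with $E_k=M_k/P_0$ and $\Psi_k=P_0\Phi_k/\bar P$, take expectations, and optimize over $s$. This gives
$$x\ \ge\ \Gamma_{K,d}\Big(2\sum_{k\ge1}R_k\Big)\ \ge\ \Gamma_K\Big(2\sum_{k\ge1}R_k\Big).$$
Both necessity claims follow from Theorem 1 and continuity.

For sufficiency, choose a pair $(\alpha,\rho)\in\Sigma_K\times[0,\infty)$ taking at most two values, with
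$$\mathbb E\rho=r,\qquad \mathbb E\,\alpha^2(e^{\rho/\alpha}-1)=\Gamma_K(r).$$
Suppose first that both values of $\alpha$ are rational. Take real projections with $\sum_k\Pi_k=\alpha I$, using direct sums to make the dimension $d$ the same for both values. Relabel the users by a uniformly random cyclic shift, and set
$$M_0=0,\qquad M_k=\frac{P_0}{\alpha}\Pi_k,\qquad\Phi_k=\frac{\bar P}{P_0}\,\alpha\,(e^{\rho/\alpha}-1)\,\Pi_k .$$
Given $(\alpha,\rho)$, the mean of $\operatorname{tr}\Pi_k$ is $\alpha d/K$. So each transmitter uses power $\bar P\,\Gamma_K(r)/(KP_0)\le P$, and the right side of (3a) equals $r/(2K)$.

Since $\log(1+P_0u)\ge ru$ on $[0,1]$, the right side of (3b) is at least $|\mathcal A\setminus\{0\}|\,r/(2K)$. Hence $(0,\frac r{2K},\dots,\frac r{2K})\in\mathcal G_d$. Irrational values of $\alpha$ follow by approximation, because the rationals are dense in $\Sigma_K$ and $\mathcal C$ is closed. ∎

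The function $(e^t-1)/t^2$ is strictly convex on $t>0$. Let $t_*\approx1.594$ be its minimizer and $\kappa\approx1.544$ its minimum.

**Corollary 1.** *For $r>0$ we have $\Gamma_K(r)\ge\kappa r^2$, with equality if and only if $r/t_*\in\Sigma_K$. The same holds for $\Gamma_{K,d}$ and $\Sigma_{K,d}$. In particular, if $K\ge5$ and $\alpha_-\le r/t_*\le\alpha_+$, then $C_K=r/2$ if and only if*
$$KP\ge\kappa\,\frac{1+P_0}{P_0}\log^2(1+P_0).$$

*Proof.* For $\rho>0$ we have $\alpha^2(e^{\rho/\alpha}-1)\ge\kappa\rho^2$, with equality exactly when $\rho=\alpha t_*$. Since $\kappa\rho^2$ is strictly convex, a two-point mixture with mean $r$ attains $\kappa r^2$ only if it is concentrated at $r$. ∎

### 4.2 Limits of Finite Descriptions

We say that a function has a *finite exp–log formula* if its graph is definable in $(\mathbb R,+,\cdot,<,\exp)$. This means that the graph is described by finitely many inequalities involving real constants, arithmetic and $\exp$, combined by logical connectives and quantifiers over real variables.

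The class allows logarithms, case distinctions, convex hulls and closures. It also allows suprema and infima over any fixed number of power splits, correlation coefficients or covariance entries. It contains all the explicit Gaussian bounds in [1] for fixed $K$.

**Theorem 3.** *In the high state power regime with equal transmitter powers, the following hold.*

1. *If $K=3$ and $d=1$, or if $K\ge4$ and $d$ is arbitrary, then $C_{K,d}<C_K=r/2$ on a nonempty open set of $(P_0,P)$.*
2. *If $K\ge5$, there is a pair $(P_0,P)$ at which $C_{K,d}<C_K=r/2$ for every $d$.*
3. *If $K\ge4$, the function $C_K(P_0,P)$ has no finite exp–log formula.*

*Proof.* For $\alpha>0$, consider the network with
$$P_0(\alpha)=e^{\alpha t_*}-1,\qquad P(\alpha)=\frac{\kappa\,\alpha^2t_*^2}{K(1-e^{-\alpha t_*})}. \tag{6}$$
It has $r=\alpha t_*$ and $x=\kappa r^2$. By Theorem 2 and Corollary 1,
$$\big\{\alpha>0:\ C_K\big(P_0(\alpha),P(\alpha)\big)=\alpha t_*/2\big\}=\Sigma_K, \tag{7}$$
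while $C_{K,d}<\alpha t_*/2$ unless $\alpha\in\Sigma_{K,d}$.

For part 1, choose $\alpha\in\Sigma_K\setminus\Sigma_{K,d}$. This is possible because $\Sigma_{3,1}=\{1,2,3\}$ and $\Sigma_K$ is infinite for $K\ge4$. The set of $(P_0,P)$ with $\Gamma_K(r)<x<\Gamma_{K,d}(r)$ is open, and by Corollary 1 it contains points with $r=\alpha t_*$.

For part 2, use (6) with an irrational $\alpha\in[\alpha_-,\alpha_+]$.

For part 3, Wilkie's theorem [19] says that every subset of $\mathbb R$ definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. A formula for $C_K$ would make the set (7) definable. But $\Sigma_K$ has infinitely many isolated points for $K\ge4$. ∎

A formula for the capacity region would give one for $C_K$, so part 3 rules that out as well.

**Remark 1.** For $K=3$ and $\alpha=3/2$, (6) gives $P_0\approx9.92$ and $P\approx3.24$. An optimal scheme groups channel uses in pairs and gives the three users three lines at $60^\circ$ to one another. No single-letter distribution in (2), with any time sharing, reaches the same sum rate. For $K=5$, an instance of part 2 is $\alpha=\sqrt2$, with $P_0\approx8.52$ and $P\approx1.75$.

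## 5 Model I: $K=1$

For one link with $1\le P_1\le\bar P$, it is shown in [1] that the sum-rate bound is met for $0\le R_1\le\frac12\log P_1$. Theorem 1 identifies where this segment really ends.

**Theorem 4.** *Let $K=1$ and $b=\min\{e,\bar P\}$. A pair $R\in\mathcal F$ belongs to $\mathcal C$ if and only if*
$$R_1\le\begin{cases}\frac12\log\min\{P_1,\bar P\},&P_1\ge b,\\[2pt] \dfrac{P_1}{2b}\log b,&P_1<b.\end{cases}$$

*Proof.* See Appendix F. ∎

So the endpoint found in [1] is exact for $P_1\ge b$. For smaller $P_1$, transmission in bursts extends the segment, and nothing extends it further.

## 6 Conclusion

For strong independent states, we determined all rate tuples that meet the helper's sum-rate bound, for any number of links and any powers. For equal powers and a dedicated helper, the power needed to meet the bound is governed by sums of projections. From four users on, this excludes a finite exp–log formula for the sum capacity. The sum capacity below the threshold remains open, as does the existence of such a formula for $K\le3$.

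# Appendix

## A Proof of Proposition 1

By enlarging $M_0$, perturbing the matrices and lowering the rates slightly, we may assume that $\sum_kM_k=P_0I$, that all matrices are positive definite, and that (3) is strict. Let $T$ index the values of the matrices. We argue conditionally on $T$.

Take independent vectors $\xi\sim\mathcal N(0,\bar PI)$ and $\xi_k\sim\mathcal N(0,\bar PM_k^{-1})$ for $k=0,\dots,K$, all independent of $S$. Set
$$L_k=\xi_k-\xi,\qquad U_k=S_k-L_k,\qquad X_0=-\frac1{\bar P}\sum_kM_kL_k,\qquad N=\frac1{\bar P}\Big(\xi+\sum_kM_k\xi_k\Big).$$
Direct calculation gives $\operatorname{Cov}(N)=\operatorname{Cov}(N,\xi)=\operatorname{Cov}(N,\xi_k)=I$. So $N$ is independent of $(L_0,\dots,L_K,S)$ and can represent the noise at any one receiver. Also $X_0+N=\xi$, so $\operatorname{Cov}(X_0)=P_0I$.

With $X_k\sim\mathcal N(0,\Phi_k)$, the outputs are $Y_0=U_0+\xi_0$ and $Y_k=U_k+X_k+\xi_k$. Therefore
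$$I(X_k;Y_k|U_k)\ge I(X_k;X_k+\xi_k)=\tfrac12\log\det(I+\Phi_kM_k/\bar P).$$
Further, $I_k\ge h(U_k)-h(\xi_k)$ and $\Lambda(\mathcal A)=\sum_{\mathcal A}h(U_k)-h(L_{\mathcal A})$. Hence
$$\sum_{\mathcal A}I_k-\Lambda(\mathcal A)\ge h(L_{\mathcal A})-\sum_{\mathcal A}h(\xi_k)=I(\xi;L_{\mathcal A})=\tfrac12\log\det\Big(I+\sum_{\mathcal A}M_k\Big).$$
Averaging over $T$ shows that (2) holds strictly.

The coding argument is the standard one, over $m$ blocks of $d$ uses. Generate $e^{m\hat R_k}$ words $u_k$ for each $k\ge1$, and $e^{m\hat R_0}$ words $u_0$ for each value of $W_0$. Generate $e^{mdR_k}$ words $x_k$. The helper selects words $u_0,\dots,u_K$ jointly typical with the state. By the multivariate covering lemma [18, Lemma 8.2], with the state treated as a one-word codebook, this succeeds if $\sum_{\mathcal A}\hat R_k>\Lambda(\mathcal A)$ for all $\mathcal A$.

Receiver $k$ finds the unique message that is jointly typical with its output for some $u_k$. By the packing lemma, this succeeds if $dR_k+\hat R_k<I_k$ and (2a) is strict. Choosing $\hat R_k$ just below $I_k-dR_k$ meets all conditions. The usual quantization of Gaussian variables [18, Section 3.4] completes the proof. ∎

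## B Proof of Lemma 1

We have $I_k=h(Y_k|T)-h(Z_k|U_k,T)$ and $Y_0=Z_0$. For $k\ge1$,
$$h(Y_k|T)\le\tfrac n2\log2\pi e\big(1+(\sqrt{Q_k}+\sqrt{P_0}+\sqrt{P_k})^2\big)=h(S_k)+o(n).$$
Let $0\in\mathcal A$. By (2b), $\Lambda(\mathcal A)$ is finite. The chain rule and the identity $S_k=Z_k-Z_0$ give
$$\mathrm{TC}(B_{\mathcal A}|T)=\mathrm{TC}(U_{\mathcal A}|T)+\sum_{\mathcal A}h(Z_k|U_k,T)-h(S_{\mathcal A}|U_{\mathcal A},T)-h(Z_0|S_{\mathcal A},U_{\mathcal A},T). \tag{8}$$
Also $\Lambda(\mathcal A)\ge\mathrm{TC}(U_{\mathcal A}|T)+h(S_{\mathcal A})-h(S_{\mathcal A}|U_{\mathcal A},T)$. Substituting in (2b) and using independence of the states,
$$n\sum_{\mathcal A}R_k^{(i)}\le h(Z_0|T)-h(Z_0|S_{\mathcal A},U_{\mathcal A},T)-\mathrm{TC}(B_{\mathcal A}|T)+o(n). \tag{9}$$
Since $\mathbb E|Z_0|^2\le n\bar P$,
$$h(Z_0|T)\le\tfrac n2\log(2\pi e\bar P)-D\big(Z_0\|\mathcal N(0,\bar PI)\,|T\big). \tag{10}$$
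This proves (4) when $0\in\mathcal A$. If $0\notin\mathcal A$, apply the same calculation to $\mathcal A\cup\{0\}$ with $U_0$ replaced by a constant. This does not change the right side of (2b).

For $\mathcal A=\{0,\dots,K\}$, the conditioning determines $X_0$, so the second entropy in (9) is $h(N)$. Then (9) and (10) give the sum-rate bound and (5). ∎

## C Proof of Lemma 2

For random vectors, matrices or tensors, write $\langle f,g\rangle=\frac1n\mathbb E[f\cdot g]$ and $\|f\|^2=\langle f,f\rangle$. Constants $c$ depend only on $K$. The parameters $\tau$ and $\epsilon$ below stay fixed as $i\to\infty$. Put $\Omega=(T,U_0,\dots,U_K,S)$, which is independent of $N$.

Let $G\sim\mathcal N(0,I)$ be independent of everything else, and define
$$a_{k,\tau}=\mathbb E[N\,|\,Z_k+\sqrt\tau G,\,U_k,T],\qquad a_k=a_{k,0},\qquad \mathcal J(\tau)=\sum_k\|a_{k,\tau}\|^2 .$$
Then $a_{k,\tau}=-\nabla\log p_{k,\tau}(Z_k+\sqrt\tau G)$, where $p_{k,\tau}$ is the density of $Z_k+\sqrt\tau G$ given $(U_k,T)$. The function $\mathcal J$ is nonincreasing, and the tower property gives
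$$\sum_k\|a_k-a_{k,\tau}\|^2=\mathcal J(0)-\mathcal J(\tau).$$

**Step 1: the scores nearly sum to the noise.** Let $k\ne l$ and $0<t<1$. Under the product of the conditional laws of $B_k$ and $B_l$ given $T$, Jensen's inequality gives
$$\mathbb Ee^{t\,a_k\cdot a_l}\le\mathbb Ee^{tN\cdot N'}=(1-t^2)^{-n/2},$$
where $N'$ is an independent copy of $N$. The Donsker–Varadhan inequality then gives, under the true law,
$$t\langle a_k,a_l\rangle\le\delta-\tfrac12\log(1-t^2).$$
As $t$ is arbitrary, $\langle a_k,a_l\rangle\le o(1)$. Since $\langle N,a_k\rangle=\|a_k\|^2$, expanding the square yields
$$\Big\|N-\sum_ka_k\Big\|^2+\mathcal J(0)\le1+o(1). \tag{11}$$

Now add the same vector $\sqrt{2\tau}\,G$ to every $Z_k$ in (8), with $\mathcal A=\{0,\dots,K\}$. The last entropy in (8) increases by $\frac n2\log(1+2\tau)$, and the total correlation stays nonnegative. By de Bruijn's identity,
$$\tau\mathcal J(0)+\tau\mathcal J(\tau)\ge\int_0^{2\tau}\mathcal J(u)\,du\ge\log(1+2\tau)-2\delta\ge2\tau-2\tau^2-2\delta.$$
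With (11), this gives $\mathcal J(\tau)\ge1-2\tau-o(1)$ for every $\tau>0$. Hence $\mathcal J(0)\to1$, and
$$\Big\|N-\sum_ka_k\Big\|=o(1),\qquad\|a_{k,\tau}-a_k\|^2\le2\tau+o(1). \tag{12}$$

**Step 2: differentiating this relation.** Define $g_{k,\tau}=\mathbb E[a_{k,\tau}|\Omega,N]$. It is a Gaussian smoothing of $-\nabla\log p_{k,\tau}$, evaluated at $Z_k$. So it is a function of $(B_k,T)$ that is smooth in $Z_k$.

Its Jacobian $\nabla g_{k,\tau}$ is symmetric. Also $\nabla g_{k,\tau}\preceq I$, because $p_{k,\tau}$ is a mixture of unit-covariance Gaussians. With $\Omega$ fixed, differentiation in $Z_k$ is the same as differentiation in $N$.

Gaussian integration by parts gives $\mathbb E[a_{k,\tau}G^{\mathsf T}|\Omega,N]=\sqrt\tau\,\nabla g_{k,\tau}$. Bessel's inequality in the variable $G$ and (12) then give
$$\|g_{k,\tau}-a_k\|^2+\tau\|\nabla g_{k,\tau}\|^2\le2\tau+o(1). \tag{13}$$

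Expand functions of $(\Omega,N)$ in Hermite polynomials of $N$, and let $\mathcal L$ multiply the component of degree $j$ by $j$. Then $\langle\nabla f,\nabla f'\rangle=\langle\mathcal Lf,f'\rangle$, and both $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $\|\mathcal Lf\|$.

Given $\Omega$, the vector $a_{k,\tau}$ is a function of the standard Gaussian $(N+\sqrt\tau G)/\sqrt{1+\tau}$, and $\|a_{k,\tau}\|\le1$. Conditioning on $N$ multiplies its component of degree $j$ by $(1+\tau)^{-j/2}$. Therefore
$$\|\mathcal Lg_{k,\tau}\|\le\sup_j j(1+\tau)^{-j/2}<\infty,$$
uniformly in $i$.

Put $f_\tau=\sum_kg_{k,\tau}-N$. By (12) and (13), $\|f_\tau\|\le c\sqrt\tau+o(1)$ and $\|\nabla f_\tau\|^2\le c+o(1)$. It follows that
$$|\langle\nabla f_\tau,\nabla f_{\tau'}\rangle|\le\|\mathcal Lf_\tau\|\,\|f_{\tau'}\|\le c_\tau\sqrt{\tau'}+o(1),$$
where $c_\tau$ depends only on $K$ and $\tau$. So gradients at widely separated scales are nearly orthogonal.

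Given $m$, choose $1/m=\tau_1>\dots>\tau_m$ with $c_{\tau_j}\sqrt{\tau_{j'}}\le1/m$ for all $j<j'$. Then $\|\frac1m\sum_j\nabla f_{\tau_j}\|^2\le c/m+o(1)$. Set $g_k=\frac1m\sum_jg_{k,\tau_j}$ and $H_k=\nabla g_k$. Given $\epsilon\in(0,1)$, a large enough $m$ ensures that, for all large $i$,
$$\|g_k-a_k\|\le\epsilon,\qquad\Big\|\sum_kH_k-I\Big\|\le\epsilon,\qquad H_k\preceq I. \tag{14}$$
Moreover $\|H_k\|$ and $\|\nabla H_k\|$ are bounded in $i$.

**Step 3: a weak observation nearly determines $H_k$.** Fix $k$ and drop it from the notation. Let $B_{-}=(B_l)_{l\ne k}$ and $H'=I-\sum_{l\ne k}H_l$. Then $H'$ is a function of $(B_-,T)$, with $\|H-H'\|\le\epsilon$ and $H'\succeq-KI$.

Choose $s=s_i>0$ with $s\to0$ and $\delta/s\to0$. Let $G'$ be a fresh matrix of i.i.d. standard Gaussians, and put
$$O=\sqrt s\,H+G',\qquad\bar H=\mathbb E[H|O,T].$$
By data processing,
$$I(H;O|T)-I(H;O|B_-,T)=I(O;B_-|T)\le n\delta .$$
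By the I-MMSE identity [20], the left side is half the integral, over signal-to-noise ratios in $[0,s]$, of a difference of two mean square errors. The error without $B_-$ is at least $n\|H-\bar H\|^2$, by monotonicity. The error with $B_-$ is at most $n\epsilon^2$, because $H'$ is an available estimate. Hence
$$\|H-\bar H\|^2\le\epsilon^2+2\delta/s=\epsilon^2+o(1). \tag{15}$$

The observation $O$ carries little information:
$$I(O;Z|T)\le I(O;H|T)\le\tfrac{ns}2\|H\|^2=o(n). \tag{16}$$
It also barely changes the score. Given $(U,O,T)$, the density of $Z$ is proportional to $p_{k,0}(z)\exp(-\frac12|O-\sqrt sH(z)|^2)$. Its negative logarithmic gradient at $Z$ is
$$\tilde a=a-\sqrt s\sum_{j,j'}G'_{jj'}\nabla H_{jj'}.$$
So $\|\tilde a-a\|^2=s\|\nabla H\|^2=o(1)$, and $\|\tilde a-g\|\le\epsilon+o(1)$.

Next we show that $\bar H$ is nearly positive semidefinite. Let $F$ be $\bar H_-$ with its eigenvalues capped at $K$. It is a function of $(O,T)$. Integrate by parts under the conditional density above, which is valid because $g$, $H$ and $\tilde a$ are square integrable. This gives
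$$\|F\|^2\le-\langle F,\bar H\rangle=-\langle F,H\rangle=-\langle\tilde a,Fg\rangle\le\tfrac K4\|\tilde a-g\|^2,$$
where the last step uses polarization and $0\preceq F\preceq KI$.

The quantity $|\bar H_--F|$ is the distance from $\bar H$ to the set $\{A\succeq-KI\}$, which contains $H'$. So $\|\bar H_--F\|\le2\epsilon+o(1)$. Combining these bounds with (15), for large $i$,
$$\|H-\bar H_+\|\le c\epsilon. \tag{17}$$

**Step 4: revealing the mixture component.** Let $\eta=\sqrt\epsilon$ and take a fresh $G''\sim\mathcal N(0,I)$. Define
$$J=\bar H_++\eta I,\qquad V'=JZ-g+\sqrt\eta\,G'',\qquad V=(U,O,V'),\qquad m=J^{-1}V'.$$
Conditioning on $V'$ multiplies the density of $Z$ by $\exp(-|V'-Jz+g(z)|^2/2\eta)$, up to normalization. So the negative logarithmic gradient of the density of $Z$ given $(V,T)$ is
$$\tilde a-\eta^{-1/2}(J-H)G''=\tilde a-\eta^{-1/2}(\bar H_+-H)G''-\sqrt\eta\,G''.$$
For $\mathcal N(m,J^{-1})$, the same quantity is $JZ-V'=g-\sqrt\eta\,G''$. The terms $\sqrt\eta\,G''$ cancel in the difference.

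For a Gaussian $\gamma$ with precision at least $\eta I$, the log-Sobolev inequality [21] states that $D(\mu\|\gamma)\le\frac1{2\eta}\int|\nabla\log\frac{d\mu}{d\gamma}|^2d\mu$. Together with (17), it gives
$$\frac1nD\big(Z\|\mathcal N(m,J^{-1})\,|V,T\big)\le\frac1{2\eta}\Big(\|\tilde a-g\|^2+\frac1\eta\|\bar H_+-H\|^2\Big)\le c\epsilon .$$

Carry out Steps 3 and 4 for each $k$ with independent noises. By (14) and (17), $\|\sum_kJ_k-I\|\le c\sqrt\epsilon$. Property 3 follows from (16), since $J$ is a function of $(O,T)$. Finally, let $\epsilon=\epsilon_i\to0$ slowly enough. ∎

## D Proof of Proposition 2

We use the following comparison with Gaussian entropies. All expectations in its applications are finite, because the construction above gives $\eta I\preceq J_k\preceq2I$.

**Lemma 4.** *Let $\xi$ have dimension $O(n)$ and satisfy $D(\xi\|\mathcal N(\mu,\Xi)\,|V)=o(n)$, where $\mu$ and $\Xi$ are functions of $V$.*

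*(a) If $L$ is a function of $V$ with full row rank, then $h(L\xi|V)=\frac12\mathbb E\log\det(2\pi e\,L\Xi L^{\mathsf T})+o(n)$.*

*(b) If, given $V$, the vector $X$ is independent of $\xi$ and has covariance $\Phi$, then $h(\xi+X|V)\le\frac12\mathbb E\log\det(2\pi e(\Xi+\Phi))+o(n)$.*

*Proof.* Let $w=\Xi^{-1/2}(\xi-\mu)$, and let $0\preceq A\preceq I$ be a function of $V$. For $|t|\le\frac14$, the Donsker–Varadhan inequality gives
$$t\,\mathbb E[w^{\mathsf T}Aw-\operatorname{tr}A]\le o(n)+2t^2\dim\xi .$$
So this expectation is $o(n)$. Consequently, the cross-entropies of $L\xi$ and $\xi+X$ against the corresponding Gaussian densities equal the stated values up to $o(n)$. Entropy is at most cross-entropy, which proves (b). In (a), the gap between the two is a divergence, which is $o(n)$ by data processing. ∎

**Individual rates.** Let $\Phi_k=\operatorname{Cov}(X_k|T)$. Given $T$, the input $X_k$ is independent of $(Z_k,V_k)$. By (2a), Lemma 2 and Lemma 4,
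$$nR_k^{(i)}\le I(X_k;X_k+Z_k|V_k,T)\le\tfrac12\mathbb E\log\det(I+\Phi_kJ_k)+o(n). \tag{18}$$

**Sums of rates.** By data processing, the pairs $(Z_k,V_k)$ have total correlation at most $n\delta$ given $T$. Combine this with property 1 of Lemma 2 and the chain rule. Given $(V_0,\dots,V_K,T)$, the vector $(Z_0,\dots,Z_K)$ then has divergence $o(n)$ from $\prod_k\mathcal N(m_k,J_k^{-1})$. By (5), the same holds if $V_0$ is omitted and the first factor is replaced by $\mathcal N(0,\bar PI)$.

Under these two Gaussian laws, the precision of $Z_0$ given $S_{\mathcal A}=(Z_k-Z_0)_{k\in\mathcal A\setminus\{0\}}$ is, respectively,
$$J_0+\sum_{\mathcal A\setminus\{0\}}J_k\qquad\text{and}\qquad \bar P^{-1}I+\sum_{\mathcal A\setminus\{0\}}J_k .$$
In (4), add the $V_k$ to the conditioning, omitting $V_0$ when $0\notin\mathcal A$. This can only lower the entropy. The resulting conditional entropy is a difference of two entropies covered by Lemma 4(a). With
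$$\hat M_0=(\bar PJ_0-I)_+,\qquad\hat M_k=\bar PJ_k\quad(k\ge1),$$
we obtain, for every $\mathcal A$,
$$n\sum_{\mathcal A}R_k^{(i)}\le\tfrac12\mathbb E\log\det\Big(I+\sum_{\mathcal A}\hat M_k\Big)+o(n). \tag{19}$$

**The helper's power.** Let the rows of $L$ be orthonormal eigenvectors of $J_0$, one for each eigenvalue $\lambda<1/\bar P$. Property 3 and (5) give $D(Z_0\|\mathcal N(0,\bar PI)\,|J_0,T)=o(n)$. Apply Lemma 4(a) to both sides of
$$h(LZ_0|V_0,T)\le h(LZ_0|J_0,T).$$
This gives $\mathbb E\sum_{\lambda<1/\bar P}\log\frac1{\bar P\lambda}=o(n)$, and hence $\mathbb E\operatorname{tr}(I-\bar PJ_0)_+=o(n)$.

Put $\hat M=\sum_k\hat M_k$. Then
$$\hat M-P_0I=\bar P\Big(\sum_kJ_k-I\Big)+(I-\bar PJ_0)_+ ,$$
so property 2 gives $\mathbb E\operatorname{tr}(\hat M-P_0I)_+=o(n)$.

Let $\Theta$ be the function $\min\{1,P_0/u\}^{1/2}$ applied to $\hat M$, and set $M_k=\Theta\hat M_k\Theta$. Then $\sum_kM_k\preceq P_0I$. The quantity $\ell=-\log\det\Theta^2$ satisfies $\mathbb E\ell=o(n)$. Since $\Theta\preceq I$,
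$$\det\Big(I+\sum_{\mathcal A}\hat M_k\Big)\le e^\ell\det\Big(I+\sum_{\mathcal A}M_k\Big).$$

For $k\ge1$, the ordered eigenvalues $\lambda_j$ of $M_k$ and $\hat\lambda_j$ of $\hat M_k$ satisfy $\lambda_j\le\hat\lambda_j$ and $\prod_j\hat\lambda_j/\lambda_j=e^\ell$. Let $\phi_j$ be the diagonal entries of $\Phi_k$ in the eigenbasis of $\hat M_k$. Hadamard's inequality gives
$$\det(I+\Phi_kJ_k)\le\prod_j(1+\phi_j\hat\lambda_j/\bar P)\le e^\ell\prod_j(1+\phi_j\lambda_j/\bar P).$$
Replace $\Phi_k$ by the matrix that is diagonal in the eigenbasis of $M_k$ with entries $\phi_j$. Its trace is unchanged.

Now (18) and (19) give (3) up to an additive $\epsilon_i\to0$. Only finitely many expectations are involved, so by Carathéodory's theorem the matrices may be taken to have finitely many values. The tuple $\tilde R_k^{(i)}=(R_k^{(i)}-\epsilon_i)_+$ then lies in $\mathcal G_{n_i}$. ∎

## E Proof of Lemma 3

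By water-filling, the maximum of the $k$th bracket over $\Psi_k$ is $\operatorname{tr}\psi(E_k)$, where
$$\psi(\mu)=\max_{\phi\ge0}\,[s\log(1+\phi\mu)-\phi]. \tag{20}$$
The maximizer in (20) is $\phi=(s-1/\mu)_+$. The function $\psi$ is continuously differentiable, with $\psi'(\mu)=(s-1/\mu)_+/\mu$.

Let $(E_k)$ maximize $\sum_k\operatorname{tr}\psi(E_k)$ over the compact convex feasible set. It also maximizes the linearization of this objective. Semidefinite duality therefore gives a symmetric matrix $\Delta\succeq0$ with
$$\Delta E_k=\psi'(E_k)E_k\qquad\text{for all }k.$$
The right side is symmetric, so $\Delta$ commutes with every $E_k$. It thus suffices to bound the value per dimension on one eigenspace of $\Delta$, with eigenvalue $\lambda\ge0$.

On this eigenspace the optimal $\Psi_k$ is $\psi'(E_k)E_k=\lambda E_k$. If $\lambda=0$, the value is zero and the bound holds. If $\lambda>0$, every nonzero eigenvalue of every $E_k$ solves $\lambda\mu^2-s\mu+1=0$.

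If only one root $\mu$ occurs, then the $E_k/\mu$ are projections, and $\alpha=1/\mu$ belongs to $\Sigma_{K,d}$. The value per dimension is
$$s\alpha\log(1+\lambda/\alpha^2)-\lambda=s\rho-\alpha^2(e^{\rho/\alpha}-1),\qquad\rho=\alpha\log(1+\lambda/\alpha^2),$$
which satisfies the bound.

It remains to show that two distinct roots $\mu_-<\mu_+$ cannot both occur. Suppose they do. Their product is $1/\lambda$, so $\sqrt\lambda\mu_-=a$ and $\sqrt\lambda\mu_+=1/a$ for some $0<a<1$. Relabel so that $E_1v=\mu_-v$ for a unit vector $v$. For small $t$ of either sign, put
$$E_1(t)=E_1+t(1-\mu_-)vv^{\mathsf T},\qquad E_k(t)=(I-tvv^{\mathsf T})^{1/2}E_k(I-tvv^{\mathsf T})^{1/2}\quad(k\ge2).$$
These matrices are positive semidefinite. They sum to $I$, because $v$ is an eigenvector of $\sum_{k\ge2}E_k$ with eigenvalue $1-\mu_-$. Take $\Psi_k(t)=\lambda E_k(t)$, so that the total trace is constant.

For $k\ge2$, let $p_k$ and $q_k$ be the squared lengths of the projections of $v$ onto the $\mu_+$ and $\mu_-$ eigenspaces of $E_k$. Since $\mu_-<\mu_+\le1$,
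$$\beta:=\sqrt\lambda(1-\mu_-)=\sum_{k\ge2}(p_k/a+q_ka)>0 .$$
In particular $\sum_kp_k\le a\beta<\beta$.

With $\mathrm i=\sqrt{-1}$, we have $\det(I+\lambda E^2)=|\det(I+\mathrm i\sqrt\lambda E)|^2$. By the rank-one determinant formula, the perturbation multiplies $\det(I+\mathrm i\sqrt\lambda E_k)$ by $1-tz_k$, where
$$z_1=-\frac{\beta(a+\mathrm i)}{1+a^2},\qquad z_k=\frac{p_k(1+\mathrm ia)+q_ka(a+\mathrm i)}{1+a^2}\quad(k\ge2).$$
The objective changes by $s\sum_k\log|1-tz_k|^2$. The coefficient of $t^2$ in this expression is
$$-s\sum_k\operatorname{Re}z_k^2=\frac{s(1-a^2)}{(1+a^2)^2}\Big(\beta^2-\sum_{k\ge2}p_k^2+a^2\sum_{k\ge2}q_k^2\Big)>0 .$$
This contradicts maximality. ∎

## F Proof of Theorem 4

For $1\le p\le\bar P$, take $d=1$, $\Phi_1=p$, $M_1=\bar P(1-1/p)$ and $M_0=P_0-M_1$. Then (3) admits the point of $\mathcal F$ with $R_1=\frac12\log p$. Time sharing with the point $(r/2,0)$, which needs no transmitter power, gives all the claimed pairs.

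For the converse, fix $t\in[\log b,r]$ and put
$$s=\frac{e^t}{1-e^{-t}},\qquad s'=s-\frac{e^t}{\min\{t,1\}}\ge0 .$$
With $\psi$ as in (20), let $f(w)=s'w-\psi(1-e^{-w})$. Then $f(0)=0$ and $f(t)=-e^t(t-1)_+$. With $y=1/(1-e^{-w})$,
$$f'(w)=s'-(s-y)_+(y-1).$$
So $f'$ is negative on a single interval of $w$ and nonnegative elsewhere.

If $t\ge1$, the zeros of $f'$ are at $y=e^t+1$ and at $w=t$, and this interval ends at $t$. If $t<1$, then $t=r$ and $f'(r)=e^t-e^t/t<0$. In both cases $f\ge f(t)$ on $[0,r]$. That is, for all $\phi\ge0$ and $w\in[0,r]$,
$$\phi\ge s\log\big(1+\phi(1-e^{-w})\big)-s'w-e^t(t-1)_+ . \tag{21}$$

Let $R\in\mathcal G_d$. Write the eigenvalues of $M_1$ as $\bar P(1-e^{-w})$ with $w\in[0,r]$, and let $\phi$ be the corresponding diagonal entries of $\Phi_1$. Average over the eigenvalues and the time sharing. Then (3a) with Hadamard's inequality, and (3b) with $\mathcal A=\{0\}$, give
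$$2R_1\le\mathbb E\log\big(1+\phi(1-e^{-w})\big),\qquad\mathbb Ew\le r-2R_0 .$$
Hence (21) yields $P_1\ge2sR_1-s'(r-2R_0)-e^t(t-1)_+$. By Theorem 1, this also holds on $\mathcal C\cap\mathcal F$, where it reads
$$P_1\ge\frac{2R_1e^t}{\min\{t,1\}}-e^t(t-1)_+ .$$
Take $t=\log b$ if $P_1<b$, and $t=\log P_1$ if $b\le P_1<\bar P$. For $P_1\ge\bar P$ the claimed bound is automatic. ∎
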